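# Which feedback loops allow honest performative predictions?

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert whose forecast affects the outcome can profit from misreporting, even under a strictly proper scoring rule. Oesterheld et al. (2023) showed that a suitable rule makes the misreport arbitrarily small for two outcomes, and that no rule does so for three. We ask what a principal must know about the feedback to recover the positive result. We describe this knowledge by an arbitrary cone of possible Jacobians. For any number of outcomes, we prove that smooth strictly proper rules can make the misreport an arbitrarily small multiple of the expert's influence if and only if these Jacobians are simultaneously triangularizable over the reals. For broad classes of cones, the impossibility extends to all scoring rules, proper or not. In particular, a known influence graph among forecast statistics permits arbitrarily honest reports exactly when it has no cycles other than self-loops. The positive result is fragile: if the Jacobians may deviate from a triangular model by a relative amount $\delta$, the best guarantee of a smooth rule is typically of order $1/\log(1/\delta)$.

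## 1 Introduction

One way to limit the risks of a capable AI system is to ask it only for forecasts (Armstrong and O'Rorke, 2017). But people act on forecasts, so predictions can be *performative* (Perdomo et al., 2020). A forecaster paid by a proper scoring rule may then give up some accuracy in order to steer the outcome.

Oesterheld et al. (2023) studied how much of this behavior a principal can prevent. With two outcomes, an exponential scoring rule makes optimal reports as accurate as desired. With three outcomes, every strictly proper rule admits an error proportional to the forecast's influence, when that influence is small. Their principal knows only a Lipschitz constant, and they suggest that more specific models could give stronger results.

A principal often does know more. The audience may read only one number from the forecast, or have only one way to respond. Forecasts of one quantity may affect a second quantity without any effect in the other direction. We ask: *exactly which knowledge of this kind makes arbitrarily honest prediction possible?* We find that what matters is whether the feedback has a causal order. The binary case is special because every $1\times1$ matrix is triangular.

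**Contributions.** In Section 3, we model the principal's knowledge as a cone of Jacobians.

In Section 4, we give **an explicit rule that is arbitrarily honest under triangular feedback**, for any number of outcomes.

In Section 5, we prove our main result: **for smooth rules and every cone, triangularizability is also necessary**. The proof rests on a rigidity lemma for gradients of convex functions.

In Section 6, we extend the impossibility to **all scoring rules** for several classes of cones, including influence graphs. An example shows that this stronger statement fails for some other cones.

In Section 7, we show that **the cost of a small violation of triangularity decays only logarithmically**.

Sections 8 and 9 discuss related work and open questions. All proofs are in Appendix A.

## 2 Background

**Proper scoring rules.** Let $\Delta$ be the simplex of distributions over $n\ge2$ outcomes. A *scoring rule* is a function $S\colon\Delta\times\{1,\dots,n\}\to[-\infty,\infty)$. We write $S(p,q)=\mathbb E_{i\sim q}[S(p,i)]$. The rule is *strictly proper* if $q$ is always the unique maximizer of $S(\cdot,q)$. Such rules have the form
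$$S(p,q)=G(p)+g(p)^\top(q-p),$$
where $G$ is strictly convex with subgradient $g$ (Gneiting and Raftery, 2007).

**Smooth rules.** Let $\mathcal T=\{h\in\mathbb R^n:\sum_ih_i=0\}$ and $d=n-1$. Gradients lie in $\mathcal T$, and Jacobians and Hessians act on $\mathcal T$. We call a rule *smooth* if it is strictly proper and $G$ is twice continuously differentiable on $\operatorname{int}\Delta$, with positive definite Hessian $H$. The quadratic, logarithmic and binary exponential rules are smooth.

## 3 Problem setting

A report $p$ induces the outcome distribution $f(p)$. The map $f\colon\Delta\to\Delta$ is continuously differentiable and known only to the expert. We write $L_f=\max_p\|Df(p)\|$, using Euclidean and operator norms. A report is *optimal* if it maximizes $S(p,f(p))$, and its *inaccuracy* is $\|p-f(p)\|$. If $L_f<1$, its distance from the unique fixed point of $f$ is at most $\|p-f(p)\|/(1-L_f)$.

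**Definition 1.** A *feedback structure* is a nonempty set $\mathcal A$ of linear maps on $\mathcal T$ that is closed under multiplication by nonnegative scalars. We let $\mathcal F(\mathcal A)$ be the set of all $f$ with $Df(p)\in\mathcal A$ for every $p$.

Thus the principal knows which forms the influence can take, but knows neither its strength nor the baseline probabilities. In particular, $\mathcal F(\mathcal A)$ contains all constant maps.

**Definition 2.** The *manipulability* $\kappa(S,\mathcal A)$ is the infimum of all $\kappa\ge0$ such that every $f\in\mathcal F(\mathcal A)$ has an optimal report and all its optimal reports satisfy
$$\|p-f(p)\|\le\kappa L_f.$$
We let $\kappa(\mathcal A)$ be the infimum of $\kappa(S,\mathcal A)$ over smooth rules.

Oesterheld et al. (2023) treat the structure consisting of all linear maps. For that structure, their results give $\kappa(\mathcal A)=0$ when $n=2$ and $\kappa(\mathcal A)>0$ when $n=3$. Their bound for the quadratic rule gives $\kappa(\mathcal A)<1$ for every structure.

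**Triangular feedback.** A *statistic* is an affine function on $\Delta$, such as the probability of an event or the mean of a random variable. Statistics $x_1,\dots,x_d$ are *coordinates* if together they determine the distribution.

**Definition 3.** A set of linear maps on $\mathcal T$ is *triangularizable* if there are coordinates in which all its members are lower triangular.

For $f\in\mathcal F(\mathcal A)$, this means that $x_j(f(p))$ depends only on $x_1(p),\dots,x_j(p)$. Each statistic may still influence itself, nonlinearly and with any strength.

**Example 1 (Runs and failures).** A bank sees no run, survives a run, or fails after a run. Let $x_1$ be the probability of a run and $x_2$ that of failure. Suppose depositors read only the forecast of $x_1$, while the regulator, who decides on a rescue, reads both. Then the feedback is triangular. If depositors may also respond to $x_2$, it is not.

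**Example 2 (One headline or one lever).** Suppose the audience responds only to one known statistic $x_1$. Then only the first column of $Df$ can be nonzero. Alternatively, suppose $f(p)=b+\phi(p)w$, with a known direction $w$ and unknown $b$ and $\phi$. Then, in suitable coordinates, only the last row can be nonzero. Both structures are triangularizable for every $n$.

## 4 Honest predictions under triangular feedback

Adding constants to the coordinates does not change the Jacobians. We may therefore assume that $x_1\ge x_2\ge\dots\ge x_d$ everywhere on $\Delta$. With this normalization, it suffices to add up copies of the exponential rule of Oesterheld et al. (2023).

**Theorem 1.** *Let $\mathcal A$ be lower triangular in coordinates $x_1\ge\dots\ge x_d$. For $K>0$, let $S_K$ be the smooth rule with*
$$G(p)=\sum_{k=1}^d e^{Kx_k(p)}.$$
*There is a constant $C$, depending only on the coordinates, such that for every $f\in\mathcal F(\mathcal A)$, every local maximizer $p$ of $S_K(p,f(p))$ satisfies*
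$$\|p-f(p)\|\le CL_f/K.$$
*In particular, $\kappa(\mathcal A)=0$.*

Misreporting a statistic can only move statistics whose stakes are no higher than its own. The gain from doing so is then outweighed by the curvature of the exponential. The guarantee covers the entire distribution and does not require $L_f<1$.

## 5 Triangular feedback is necessary

One might expect other structures to work too. Symmetric feedback derives from a potential, and monotone feedback is well suited to order arguments. The principal might even know the Jacobian up to a scalar. Our main result shows that such knowledge suffices only when it implies triangularizability.

**Theorem 2.** *For every feedback structure $\mathcal A$,*
$$\kappa(\mathcal A)=0\quad\Longleftrightarrow\quad\mathcal A\text{ is triangularizable}.$$
*More precisely, suppose $\mathcal A$ is not triangularizable. Then there is $c>0$ such that, for every smooth rule, some affine $f\in\mathcal F(\mathcal A)$ has no optimal report with inaccuracy at most $cL_f$.*

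We outline the argument. At an interior optimum with $Df(p)=A$, the misreport $p-f(p)$ equals
$$v_A(p):=H(p)^{-1}A^\top g(p).$$
Following the vector field $v_A$ for time $s$ multiplies $g$ by $e^{sA^\top}$. If misreports are small, we can therefore apply any fixed product of such matrices to $g$ while barely moving $p$.

When $\mathcal A$ is not triangularizable, one such product has a non-real eigenvalue. This holds even if every member of $\mathcal A$ has real eigenvalues. We show that no strictly convex function has a gradient that is almost invariant under such a matrix. The difficulty is that $G$ may have arbitrarily different scales in different directions, as in Theorem 1. The proof selects the scale at which the rotating directions become visible.

## 6 Can arbitrary scoring rules do better?

Theorem 2 concerns smooth rules and guarantees proportional to $L_f$. We now give the principal more freedom. The rule may be discontinuous or improper, it may be tailored to a known bound $L_f\le L$, and it need only achieve a fixed small inaccuracy. For three classes of structures, the answer is unchanged.

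**Theorem 3.** *Suppose $\mathcal A$ is not triangularizable and one of the following holds:*

1. *$n=3$;*
2. *every member of $\mathcal A$ is a linear combination of rank-one members of $\mathcal A$;*
3. *$\mathcal A$ is a linear space closed under composition.*

*Then there is $c>0$ with the following property. For every $L\in(0,1]$ and every scoring rule, some affine $f\in\mathcal F(\mathcal A)$ with $L_f\le L$ has either no optimal report or an optimal report with inaccuracy greater than $cL$. If the rule is strictly proper, $f$ can be chosen to have no optimal report with inaccuracy at most $cL$.*

The second condition covers any collection of audiences in which each audience reads a known statistic and pushes the outcome in a known direction. It also covers the structure of all symmetric maps, which is not triangularizable for $n\ge3$. Influence graphs are a further special case.

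**Corollary 1.** *Fix coordinates and a directed graph on $\{1,\dots,d\}$. Let $\mathcal A$ consist of the matrices $(a_{jk})$ with $a_{jk}=0$ unless $k\to j$ is an edge. We may also prescribe a weak sign for any entry. If the graph has no directed cycle of length at least two, then $\kappa(\mathcal A)=0$. Otherwise, the conclusion of Theorem 3 holds.*

Thus any number of self-fulfilling or self-defeating prophecies can be handled, provided that they influence each other acyclically. Two prophecies that may reinforce each other cannot.

Some hypothesis on $\mathcal A$ is needed in Theorem 3. Take $n=5$, with coordinates $(p_1,p_2,p_3,p_4)$, and define
$$\Sigma_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
$$\mathcal A_0=\{\operatorname{diag}(t_1,t_2)\oplus(t_1\Sigma_1+t_2\Sigma_2):t_1,t_2\ge0\}.$$

**Proposition 1.** *The structure $\mathcal A_0$ is not triangularizable. Nevertheless, for every $L<1$ and $\epsilon>0$, there is a smooth rule under which all optimal reports have inaccuracy at most $\epsilon$, for every $f\in\mathcal F(\mathcal A_0)$ with $L_f\le L$.*

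This rule uses the expert's own misreports as measurements. It induces small errors in $p_1$ and $p_2$ that are proportional to the unknown strengths $t_1$ and $t_2$. It then places bets on these errors that cancel the incentive to distort $p_3$ and $p_4$. By Theorem 2, the resulting guarantee cannot be improved to $\epsilon L_f$ for small $\epsilon$.

## 7 Almost triangular feedback

A triangular model will rarely be exactly right. To allow for this, let
$$\mathcal A^\delta=\{A+E:A\in\mathcal A,\ \|E\|\le\delta\|A\|\}.$$

**Theorem 4.** *Suppose $\mathcal A$ is triangularizable and some member of $\mathcal A$ has two distinct eigenvalues. Then, as $\delta\to0$,*
$$\kappa(\mathcal A^\delta)=\Theta\!\left(\frac1{\log(1/\delta)}\right).$$

To achieve manipulability $\epsilon$ with a smooth rule, the principal must therefore rule out unmodeled feedback down to relative size $e^{-\Theta(1/\epsilon)}$. This applies already to Example 1.

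## 8 Related work

**Performative scoring rules.** The closest work is Oesterheld et al. (2023), whose model, gradient formula and exponential rule we use. For differentiable $f$, our Theorem 1 extends their Theorem 5 to all triangular structures. Our Theorem 3 extends their Theorem 7 to restricted structures, affine maps and improper rules. Chan (2022) studies particular response maps for binary outcomes. We know of no earlier classification of the kind given by Theorem 2.

**Other routes to honesty.** Boeken et al. (2025) give a graphical criterion under which conditioning on covariates removes a forecast's influence on its target. They also score forecasts by unbiased estimates of a divergence. In our graphs, the nodes are statistics of a single forecast and the influence remains present. Othman and Sandholm (2010) assume a known decision rule, and Hudson (2024) uses competition between experts. Perdomo et al. (2020) and Farina and Perdomo (2026) obtain stability through learning dynamics. We keep one expert who maximizes the expected score from one outcome.

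**Ordered elicitation.** Triangular causal systems are classical in econometrics (Strotz and Wold, 1960). Eliciting statistics in order of priority appears in conditional elicitability (Emmer et al., 2015) and in the lexicographic scores of Fissler and Hoga (2021). Those works do not involve performativity.

**Tools.** Our boundary argument is a version of the proximity arguments used in separable convex optimization (Hochbaum and Shanthikumar, 1990). The rigidity lemma uses the resolvent parametrization of Minty (1962) and cyclic monotonicity (Rockafellar, 1970). Lemma 2 is a standard fact about real Lie algebras; see Knapp (2002) for background.

## 9 Conclusion and future work

For smooth rules, the honesty attainable in binary prediction extends precisely to triangular feedback. For influence graphs and several other classes, allowing arbitrary rules does not move this boundary.

Three questions remain. First, we do not know whether Theorem 2 holds for nonsmooth rules outside the cases of Theorem 3. Second, Proposition 1 shows that guarantees of a fixed inaccuracy have a different classification, which we have not determined in general. Third, the constant in Theorem 2 comes from a compactness argument, and an explicit estimate would be useful.

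## A Proofs

### A.1 Preliminaries

Let $u$ be the uniform distribution. The open ball of radius $1/n$ around $u$ in $u+\mathcal T$ lies in $\operatorname{int}\Delta$. Let $\mathbb B$ be the closed ball of radius $1/(2n)$ around $u$.

For a smooth rule and interior $p$, differentiation gives (Oesterheld et al., 2023, Lemma 1)
$$\nabla_p\,S(p,f(p))=H(p)(f(p)-p)+Df(p)^\top g(p).\tag{1}$$
The field $v_A=H^{-1}A^\top g$ is continuous on $\operatorname{int}\Delta$ and linear in $A$.

**Lemma 1.** *Let $S$ be smooth. Suppose every affine $f\in\mathcal F(\mathcal A)$ has an optimal report with inaccuracy at most $\kappa L_f$. Then $\|v_A(q)\|\le\kappa\|A\|$ for all $A\in\mathcal A$ and $q\in\operatorname{int}\Delta$.*

*Proof.* For small $t>0$, the map $f_t(p)=q+tA(p-q)$ belongs to $\mathcal F(\mathcal A)$. Let $p_t$ be an optimal report with inaccuracy at most $\kappa t\|A\|$. Then $p_t\to q$ as $t\to0$, so $p_t$ is eventually interior. By (1), $p_t-f_t(p_t)=t\,v_A(p_t)$. Divide by $t$ and take the limit. ∎

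**Lemma 2.** *A Lie algebra of linear maps on $\mathcal T$ whose members all have only real eigenvalues is triangularizable.*

*Proof.* Take a maximal chain of invariant subspaces. Let $V$ be the quotient of two consecutive members, and let $\mathfrak g$ be the induced Lie algebra on $V$. It acts irreducibly and with real eigenvalues. We must show that $\dim V=1$.

The form $\operatorname{tr}(XY)$ on $\mathfrak g$ is invariant and positive semidefinite. Its kernel $\mathfrak n$ is an ideal. Each $X\in\mathfrak n$ has $\operatorname{tr}X^2=0$ and is therefore nilpotent. Engel's theorem states that a Lie algebra of nilpotent maps has a nonzero common kernel. The common kernel of $\mathfrak n$ is $\mathfrak g$-invariant, so it equals $V$ and $\mathfrak n=0$.

The form is thus an inner product, for which each map $Y\mapsto[X,Y]$ is skew-adjoint. The eigenvalues of this map are differences of eigenvalues of $X$, hence real. So the map is zero, and $\mathfrak g$ is commutative. Every eigenspace of a member of $\mathfrak g$ is then invariant. Hence all members are scalar, and $\dim V=1$. ∎

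### A.2 Proof of Theorem 1

Let $\xi_k$ be the linear part of $x_k$. The following lemma handles reports on the boundary. Its constant does not depend on the weights.

**Lemma 3.** *There is $C_0$, depending only on the coordinates, with the following property. Let $p,p+\rho\in\Delta$, let $\omega_1,\dots,\omega_d>0$, and let $\zeta\in\mathbb R^d$. Suppose that*
$$\sum_k\omega_k\,(\xi_k(\rho)+\zeta_k)\,\xi_k(h)\le0\quad\text{whenever }p+h\in\Delta.$$
*Then $\|\rho\|\le C_0\|\zeta\|_\infty$.*

*Proof.* Consider the functionals $\xi_1,\dots,\xi_d$ together with the $n$ standard coordinates. Let $Q$ be the set of $h\in\mathcal T$ such that each of these functionals $\ell$ satisfies $\ell(h)=0$ or $\ell(h)\ell(\rho)>0$. This is a pointed polyhedral cone containing $\rho$.

Only finitely many cones arise in this way. The unit vectors on their extreme rays therefore form a finite set. Let $c_0$ be the smallest nonzero value of any $|\xi_k|$ on that set.

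By Carathéodory's theorem, $\rho$ is a sum of at most $d$ nonzero vectors on extreme rays of $Q$. Let $h$ be one of them. Each standard coordinate of $p+h$ lies between those of $p$ and $p+\rho$, so $p+h\in\Delta$.

Suppose $c_0\|h\|>\|\zeta\|_\infty$. Whenever $\xi_k(h)\ne0$, the number $\xi_k(\rho)$ has the same sign and satisfies $|\xi_k(\rho)|\ge|\xi_k(h)|>|\zeta_k|$. The sum in the hypothesis is then positive, a contradiction. Thus $\|\rho\|\le d\|\zeta\|_\infty/c_0$. ∎

*Proof of Theorem 1.* Optimal reports exist by continuity. Let $p$ be a local maximizer, let $\rho=f(p)-p$, and let $(a_{jk})$ be the matrix of $Df(p)$ in the given coordinates. For $S_K$, formula (1) holds on all of $\Delta$. The derivative of the expected score in direction $h$ is
$$\sum_kK^2e^{Kx_k(p)}(\xi_k(\rho)+\zeta_k)\,\xi_k(h),\qquad\zeta_k=\frac1K\sum_ja_{jk}\,e^{K(x_j(p)-x_k(p))}.\tag{2}$$
It is nonpositive whenever $p+h\in\Delta$. If $a_{jk}\ne0$, then $j\ge k$ and so $x_j(p)\le x_k(p)$. Hence $|\zeta_k|\le K^{-1}\sum_j|a_{jk}|\le C_1L_f/K$, where $C_1$ depends only on the coordinates. Apply Lemma 3. ∎

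### A.3 Proof of Theorem 2

We begin with the rigidity lemma. It uses Pólya's theorem: if a real polynomial $P$ is positive on $[0,\infty)$, then all coefficients of $(1+z)^\nu P(z)$ are positive for large $\nu$ (Hardy et al., 1952, §2.24).

**Lemma 4.** *Let $M$ be an invertible linear map on $\mathcal T$ with a non-real eigenvalue. There is $\eta(M)\in(0,1/(2n))$ such that no strictly convex $C^1$ function $G$ on $\operatorname{int}\Delta$ has the following property: for every $p\in\mathbb B$, there is $p'$ with*
$$\|p'-p\|\le\eta(M)\quad\text{and}\quad g(p')=M^\top g(p).$$

*Proof.* Suppose instead that functions $G_k$ have this property with distances $\eta_k\to0$. Move the origin to $u$.

*Step 1: splitting the space.* Write $\mathcal T=V_+\oplus V_-$, where both summands are $M$-invariant, $V_+$ carries the positive real eigenvalues, and $V_-\ne0$ carries the others.

The hypothesis can be written as $dG_k(p')=dG_k(p)\circ M$, which involves no inner product. For the rest of the proof, we may therefore use an inner product for which $V_+\perp V_-$. Let $g_k$ be the gradient of $G_k$ and $\Gamma$ the adjoint of $M$ in this inner product. Then $\Gamma$ preserves both summands and has the same eigenvalues on each as $M$.

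The orthogonal projection $\Pi$ onto $V_-$ is a polynomial in $\Gamma$ of degree less than $d$. The monic characteristic polynomial of $\Gamma|_{V_-}$ is positive on $[0,\infty)$. By Pólya's theorem and Cayley–Hamilton, there are $m\ge d$ and $c_0,\dots,c_m>0$ with
$$\sum_{j=0}^mc_j\Gamma^j=0\quad\text{on }V_-.\tag{3}$$

Fix a closed ball $D$ of radius $r$ around the origin such that $2D\subset\operatorname{int}\mathbb B$. For large $k$, we can iterate the hypothesis $m$ times. For every $x\in D$ and $0\le j\le m$, this gives a point $x^{(j)}$ with
$$g_k(x^{(j)})=\Gamma^jg_k(x),\qquad\|x^{(j)}-x\|=O(\eta_k).\tag{4}$$

*Step 2: choosing a scale.* Put $\hat G_k(x)=G_k(x)-G_k(0)-\langle g_k(0),x\rangle$. For $t>0$ and $y\in D$, let $R_{k,t}(y)$ be the unique minimizer over $2D$ of
$$\hat G_k(x)/t+\tfrac12\|x-y\|^2.$$
At the minimizer $x$, the derivative towards the origin is nonnegative. Since $\langle\nabla\hat G_k(x),x\rangle\ge0$, this gives $\|x\|\le\|y\|$. Hence $x$ is interior to $2D$, and
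$$g_k(x)=g_k(0)+t(y-x).\tag{5}$$
By (5) and monotonicity of $g_k$, the map $R_{k,t}$ is 1-Lipschitz. It is also jointly continuous in $(t,y)$, because the minimizer is unique.

As $t\to\infty$, (5) shows that $R_{k,t}$ tends uniformly to the identity. As $t\to0$, it tends uniformly to zero, by strict convexity and the bound $\hat G_k(R_{k,t}(y))\le tr^2/2$. We can therefore choose $t_k$ such that $R_k:=R_{k,t_k}$ has maximum norm exactly $r/2$ on $D\cap V_-$.

By Arzelà–Ascoli, a subsequence converges uniformly on $D$ to a Lipschitz map $R$ with
$$R(0)=0,\qquad\max_{y\in D\cap V_-}\|R(y)\|=r/2.\tag{6}$$
Write $Q(y)=y-R(y)$.

*Step 3: passing to the limit.* Let $y_1,\dots,y_l\in D$, with indices read cyclically, and put $x_i=R_k(y_i)$. Convexity of $G_k$ gives
$$\sum_i\big\langle g_k(x_i^{(j)}),\,x_{i+1}^{(j)}-x_i^{(j)}\big\rangle\le0.$$
By (4) and (5), $g_k(x_i^{(j)})=\Gamma^jg_k(0)+t_k\Gamma^j(y_i-x_i)$. The constant term cancels around the cycle. Dividing by $t_k$ and taking the limit yields
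$$\sum_i\big\langle\Gamma^jQ(y_i),\,R(y_{i+1})-R(y_i)\big\rangle\le0,\qquad0\le j\le m.\tag{7}$$

*Step 4: $R$ preserves $V_-$.* Let $y$ be an interior point of $D$ at which $R$ has a derivative $J$. Define $\omega(h,h')=\langle\Gamma^j(I-J)h,Jh'\rangle$. Apply (7) to points $y+sh_i$, cancel the constant $\Gamma^jQ(y)$, divide by $s^2$, and let $s\to0$. This gives $\sum_i\omega(h_i,h_{i+1}-h_i)\le0$ for every cycle.

Now let the cycles approximate the curve $h\cos\theta+h'\sin\theta$. The sums converge to $\pi(\omega(h,h')-\omega(h',h))$. Exchanging $h$ and $h'$ shows that $\omega$ is symmetric. Hence $J^\top\Gamma^j(I-J)$ is symmetric for $0\le j\le m$.

The case $j=0$ shows that $J$ is symmetric. Taking a linear combination over $j$, we find that $J\Pi(I-J)$ is symmetric. Since $J\Pi J$ is symmetric too, it follows that $J\Pi=\Pi J$.

By Rademacher's theorem, $(I-\Pi)\,DR\,\Pi=0$ almost everywhere. The Lipschitz map $(I-\Pi)R$ is therefore constant on segments parallel to $V_-$. As $R(0)=0$, both $R$ and $Q$ map $D\cap V_-$ into $V_-$.

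*Step 5: $R$ is a projection on $V_-$.* For $y,y'\in D\cap V_-$, cycles of length two in (7) give
$$\big\langle\Gamma^j(Q(y)-Q(y')),\,R(y)-R(y')\big\rangle\ge0.$$
By (3), a combination of these numbers with positive coefficients vanishes. So each of them vanishes, and in particular
$$\langle Q(y)-Q(y'),\,R(y)-R(y')\rangle=0.\tag{8}$$
Since $R+Q$ is the identity, (8) says that $R-Q$ preserves distances on $D\cap V_-$. It fixes the origin, so it is the restriction of a linear map. Hence $R$ agrees on $D\cap V_-$ with a linear map $J_-$ of $V_-$.

The cycle argument of Step 4, applied within $V_-$ with $j=0$, shows that $J_-$ is symmetric. By (8), the symmetric map $J_--J_-^2$ has zero quadratic form. Thus $J_-$ is an orthogonal projection. The maximum in (6) is then $0$ or $r$, a contradiction. ∎

**Lemma 5.** *Let $M=e^{s_1B_1}\cdots e^{s_lB_l}$ have a non-real eigenvalue. If a smooth rule satisfies $\|v_{B_i}\|\le\beta$ on $\operatorname{int}\Delta$ for all $i$, then $\beta\sum_i|s_i|>\eta(M)$.*

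*Proof.* Suppose not. Starting at any $p\in\mathbb B$, follow $v_{B_1}$ for time $s_1$, then $v_{B_2}$ for time $s_2$, and so on. Negative times mean following the field backwards. The total distance is at most $\eta(M)<1/(2n)$, so the path stays in a compact subset of $\operatorname{int}\Delta$ and exists by Peano's theorem.

Along the $i$th piece, $\frac{d}{ds}g=Hv_{B_i}=B_i^\top g$. The endpoint $p'$ therefore satisfies $g(p')=M^\top g(p)$. This contradicts Lemma 4. ∎

*Proof of Theorem 2.* Theorem 1 gives one direction. For the other, suppose $\mathcal A$ is not triangularizable. By Lemma 2, the Lie algebra generated by $\mathcal A$ contains a map $X$ with a non-real eigenvalue. For small $s>0$, the map $e^{sX}$ also has one.

Consider the closure in $GL(\mathcal T)$ of the group generated by all $e^{tA}$ with $t\in\mathbb R$ and $A\in\mathcal A$. Its Lie algebra contains $\mathcal A$, so this closure contains $e^{sX}$. Having a non-real eigenvalue is an open condition. Hence some finite product $M=e^{s_1A_1}\cdots e^{s_lA_l}$, with $A_i\in\mathcal A$ and $\|A_i\|=1$, has a non-real eigenvalue.

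Set $c=\eta(M)/\sum_i|s_i|$, which does not depend on the rule. If every affine $f\in\mathcal F(\mathcal A)$ had an optimal report with inaccuracy at most $cL_f$, Lemma 1 would give $\|v_{A_i}\|\le c$. This contradicts Lemma 5. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

For a subspace $W\subseteq\mathcal T$, let $\mathcal A_W$ be the set of members of $\mathcal A$ with image in $W$. A *hyperplane* of $W$ is a linear subspace of codimension one.

**Lemma 6.** *Under the hypotheses of Theorem 3, there is a subspace $W\ne0$ with no hyperplane invariant under all of $\mathcal A_W$.*

*Proof.* In case 1, take $W=\mathcal T$.

In case 2, descend from $\mathcal T$ through $\mathcal A$-invariant subspaces, each a hyperplane of the previous one, for as long as possible. Since $\mathcal A$ is not triangularizable, we stop at some $W\ne0$. A rank-one map that preserves $W$ either has its image in $W$ or vanishes on $W$. So a hyperplane of $W$ invariant under $\mathcal A_W$ would be invariant under all rank-one members of $\mathcal A$, and hence under $\mathcal A$. This is impossible.

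In case 3, $\mathcal A$ is a Lie algebra. By Lemma 2, it contains a map $A$ with a non-real eigenvalue. Let $\Pi$ be the spectral projection for the non-real eigenvalues of $A$, and let $W$ be its image. As $\Pi$ is a real polynomial in $A$, we have $A\Pi\in\mathcal A_W$. This map has no real eigenvalue on $W$, so it preserves no hyperplane of $W$. ∎

*Proof of Theorem 3.* We construct a family of maps such that the distribution induced by an accurate report is always surrounded by the distributions that other members assign to that report.

*Step 1: the family.* Take $W$ from Lemma 6 and let $\mathcal B=\{B\in\mathcal A_W:\|B\|\le1\}$. For every unit vector $y\in W$, some $B\in\mathcal B$ fails to preserve $W\cap y^\perp$. This is an open condition on $y$. By compactness, there is $\gamma\in(0,1]$ such that every unit $y\in W$ admits $B\in\mathcal B$ and a unit $w\in W$ with
$$w\perp y,\qquad\langle y,Bw\rangle\ge\gamma.\tag{9}$$

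Move the origin to $u$ and measure lengths in units of $1/(2n)$. Set
$$t=\frac L{4n},\qquad a=\frac{t\gamma^2}{16},\qquad\sigma=\frac{a^2}{4t}.$$
Let $\mathcal M$ consist of the maps
$$f_{x,B}(p)=x+tB(p-x),\qquad x\in W,\ \|x\|=1,\ B\in\mathcal B.$$
Their values lie in $W$. In the original units, these values are within $1/(2n)+\sqrt2\,t<1/n$ of $u$. So the maps belong to $\mathcal F(\mathcal A)$ and have $L_f\le L$.

Call a report *accurate* if its inaccuracy is at most $\sigma/2$. In the original units, this threshold is $cL$ with $c=\gamma^4/(2^{14}n^2)$.

*Step 2: accurate reports are surrounded.* Let $p$ be accurate for $f_{x,B_0}$, and let $q=f_{x,B_0}(p)$. Since $p-q=(I-tB_0)(p-x)$, we have $\|p-x\|\le\sigma$ and $\|q-x\|\le t\sigma=a^2/4$. We claim that for every unit $y\in W$, some $f\in\mathcal M$ satisfies
$$\langle y,f(p)-q\rangle\ge a^2/4.\tag{10}$$

If $\|y-x\|\ge a$, take the constant map $f_{y,0}$. Then $\langle y,y-x\rangle\ge a^2/2$, and (10) follows.

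Otherwise, take $B,w$ from (9), and put $s=t\gamma/4$ and $x'=\sqrt{1-s^2}\,y-sw$. We have
$$p-x'=(p-y)+(1-\sqrt{1-s^2})\,y+sw.$$
Using $1-\sqrt{1-s^2}\le s^2$, we obtain
$$\langle y,f_{x',B}(p)\rangle\ge1-2s^2-t(a+\sigma)+ts\gamma=1+ta-t\sigma.$$
Since $\langle y,q\rangle\le1+t\sigma$ and $a\le t$, this again gives (10).

By separation, the convex hull of $\{f(p):f\in\mathcal M\}$ contains the open ball in $W$ of radius $a^2/4$ around $q$. As $\|q\|\le2$, it contains $(1+\theta)q$, where $\theta=a^2/10$.

*Step 3: comparing scores.* Let $V(f)=\sup_pS(p,f(p))$, and write $V(q)$ when $f$ is the constant map $q$. We may assume that all constant maps and all members of $\mathcal M$ have optimal reports, since otherwise both conclusions hold. Applying this to the vertices of $\Delta$ shows that $S$ is bounded above. Hence $V^*=\sup_{f\in\mathcal M}V(f)<\infty$.

If some $f\in\mathcal M$ has no accurate optimal report, we are done. Suppose instead that every $f\in\mathcal M$ has one. By Step 2 and affinity of $S(p,\cdot)$,
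$$(1+\theta)V(f)\le V^*+\theta V(0)\qquad\text{for all }f\in\mathcal M.$$
Taking the supremum gives $V^*\le V(0)$.

Fix a unit $x\in W$ and an optimal report $p_0$ for the constant map $0$. Then
$$V(0)=\tfrac12S(p_0,x)+\tfrac12S(p_0,-x),\qquad S(p_0,\pm x)\le V(\pm x)\le V(0).$$
So $p_0$ is optimal for both constant maps $x$ and $-x$. This is impossible for a strictly proper rule. For any other rule, $p_0$ is at distance at least $1$ from one of these two points, which gives an optimal report that is not accurate. ∎

*Proof of Corollary 1.* If there is no cycle of length at least two, a topological ordering makes $\mathcal A$ lower triangular, and Theorem 1 applies.

Otherwise, let $j\ne k$ lie on a cycle. Multiplying matrix units along the cycle shows that the associative algebra generated by $\mathcal A$ contains $E_{jk}$ and $E_{kj}$. Their difference has eigenvalues $\pm i$, so $\mathcal A$ is not triangularizable. Condition 2 of Theorem 3 holds because $\mathcal A$ contains a nonzero multiple of the matrix unit of each edge. ∎

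### A.5 Proof of Proposition 1

Write $z=(p_1,p_2)$ and $w=(p_3,p_4)$. The $w$-plane is invariant under $\mathcal A_0$, and $\Sigma_1,\Sigma_2$ have no common eigenvector. Hence $\mathcal A_0$ is not triangularizable.

*The maps.* Let $f\in\mathcal F(\mathcal A_0)$ with $L_f\le L$. Then $f_1,f_2$ depend only on $z$, and $f_3,f_4$ depend only on $w$. The identities $t_1=\partial_1f_1=\partial_3f_3$ and $t_2=\partial_2f_2=\partial_4f_3$ force $t_1,t_2$ to be constant. Thus
$$f(z,w)=(b_1+t_1z_1,\ b_2+t_2z_2,\ b'+\Sigma w),\qquad\Sigma=t_1\Sigma_1+t_2\Sigma_2.$$
The eigenvalues of $Df$ have modulus at most $L$, so $0\le t_i\le L$ and $\|\Sigma\|\le L$. These maps form a compact set, and each has a unique fixed point $(z^*,w^*)$.

*The rule.* Let $h_i(w)=\frac12w^\top\Sigma_iw-1$, which is negative on $\Delta$. Fix $K>0$ and define
$$G_N(z,w)=N^{3/2}\sum_{i=1}^2e^{Kz_i}+\frac12\|w\|^2+\frac KN\sum_{i=1}^2\sin(Nz_i)\,h_i(w).$$
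The $zz$ block of its Hessian is at least $(K^2N^{3/2}-O(N))I$, the $ww$ block is $I+O(1/N)$, and the mixed block is $O(1)$. So the rule is smooth for large $N$.

Put $\rho_i=b_i+t_iz_i-z_i$. Uniformly in $f$ and $p$, the expected score is
$$N^{3/2}\Phi(z)+\Psi(w)+K\sum_i\cos(Nz_i)\,h_i(w)\,\rho_i+O(1/N),\tag{11}$$
where
$$\Phi(z)=\sum_ie^{Kz_i}(1+K\rho_i),\qquad\Psi(w)=w^\top(b'+\Sigma w)-\tfrac12\|w\|^2.$$
We have $\partial_i\Phi=Ke^{Kz_i}(K\rho_i+t_i)$. Hence $\Phi$ is maximized over $\mathbb R^2$ at the point $\hat z$ where $\rho_i=-t_i/K$. This point is given by $\hat z_i=z_i^*+t_i/(K(1-t_i))\ge0$.

*The limit.* Let $N\to\infty$ along a sequence for which maps $f_N$ and optimal reports $p_N$ converge to $f$ and $p=(z,w)$. We show that $\|p-f(p)\|\le C_L/K$, where $C_L$ depends only on $L$. By compactness, choosing $K$ and then $N$ large will prove the proposition.

By (11), $z$ maximizes $\Phi$ over the triangle $\{z\ge0:z_1+z_2\le1\}$. We must have $\rho_i\ge-t_i/K$. Otherwise $z_i>0$, and decreasing $z_i$ would increase $\Phi$.

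If $z_1+z_2=1$, then $\rho_1+\rho_2\le0$, so $|\rho_i|\le1/K$. The other three coordinates of $p$ vanish, and those of $f(p)$ sum to at most $2/K$. The inaccuracy is at most $4/K$.

If $z_1+z_2<1$, then $z=\hat z$. Fix $w'\ge0$ with $z_1+z_2+w_1'+w_2'<1$. Let $z_N'$ be the point $\hat z$ for $f_N$, rounded down to multiples of $2\pi/N$. For large $N$, the report $(z_N',w')$ is feasible and both its cosines equal $1$. Rounding costs only $O(N^{3/2}N^{-2})$ in the first term of (11).

Compare this report with $p_N$. Since $-t_ih_i\ge0$ and cosines are at most $1$, the limit gives
$$\Psi(w)-\sum_it_ih_i(w)\ \ge\ \Psi(w')-\sum_it_ih_i(w').$$
Up to a constant, the function being compared is $-\frac12(w-w^*)^\top(I-\Sigma)(w-w^*)$. So among the points feasible together with $z$, the point $w$ is closest to $w^*$ in the norm defined by $I-\Sigma$.

Scaling $w^*$ towards zero gives a feasible point within $\|z-z^*\|_1\le2/(K(1-L))$ of $w^*$. The eigenvalues of $I-\Sigma$ lie in $[1-L,1+L]$. Hence $p$ is within $O_L(1/K)$ of the fixed point, and its inaccuracy is $O_L(1/K)$. ∎

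### A.6 Proof of Theorem 4

Assume $\delta\le1/2$.

*Upper bound.* Use $S_K$ from Theorem 1, and let $\Lambda=\max_\Delta(x_1-x_d)>0$. If $Df(p)=A+E$ as in the definition of $\mathcal A^\delta$, then $\|A\|\le2L_f$ and $\|E\|\le2\delta L_f$. Formula (2) gives
$$\|\zeta\|_\infty\le C_2L_f(1+\delta e^{K\Lambda})/K,$$
where $C_2$ depends only on the coordinates. Take $K=\log(1/\delta)/\Lambda$ and apply Lemma 3.

*Lower bound.* Choose $A\in\mathcal A$ with $\|A\|=1$, eigenvalues $\lambda>\mu$, and corresponding eigenvectors $a,b$. Choose a functional $a^*$ with $a^*(a)=1$ that vanishes on all generalized eigenspaces other than that of $\lambda$. Choose $b^*$ likewise for $b$ and $\mu$. Define
$$E_+h=b^*(h)\,a,\qquad E_-h=-a^*(h)\,b,\qquad M=(I+E_+)(I+E_-).$$
On the span of $a,b$, the map $M$ has matrix $\begin{pmatrix}0&1\\-1&1\end{pmatrix}$, whose eigenvalues are non-real. Note that $M$ does not depend on $\delta$.

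The conjugates $F_\pm=e^{\mp sA}E_\pm e^{\pm sA}$ have norm $O((1+s)^de^{-(\lambda-\mu)s})$. So both have norm at most $\delta$ for some $s=O(\log(1/\delta))$. Since $E_\pm^2=0$,
$$M=e^{sA}\,e^{F_+}\,e^{-2sA}\,e^{F_-}\,e^{sA}.$$

Let $S$ be smooth with $\kappa=\kappa(S,\mathcal A^\delta)<\infty$. The maps $A$ and $A+F_\pm$ belong to $\mathcal A^\delta$. By Lemma 1 and linearity, $\|v_A\|\le\kappa$ and $\|v_{F_\pm}\|\le3\kappa$. Lemma 5 now gives $3\kappa(4s+2)>\eta(M)$. Hence $\kappa=\Omega(1/\log(1/\delta))$, uniformly over smooth rules. ∎
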